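\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\U}{\mathbb U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title[Ergodic control under near-Brownian noise]{Ergodic Control under Near-Brownian Additive Noise: Continuity, Loss of Robustness, and the Lyapunov Exponent}
\author{Claude}
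\date{Autonomous unpublished manuscript}

\begin{abstract}
A feedback designed for a Brownian model is used in practice with noise that is only approximately Brownian. We ask whether it still delivers its nominal long-run average cost. We consider additive noise, a bounded Lipschitz cost, and a $C^2$ closed-loop drift that has bounded derivatives and is contracting outside a ball. The noise is required only to be close in law to Brownian motion on every time window, with a uniform first moment bound. We show that the answer is decided by the sign of the top Lyapunov exponent $\lambda$ of the nominal closed loop, provided $\lambda\ne0$. If $\lambda<0$, the ergodic cost is continuous along every such approximation. If $\lambda>0$ and the cost function has no period, the cost can stay a fixed amount above its nominal value, even when every window converges in total variation. Under a controllability condition on the linearized system, the offending noise can be chosen stationary, ergodic, and the same for all initial states. In contrast, continuity holds for every $\lambda$ under Gaussian noises whose spectral densities are uniformly bounded and converge locally uniformly to that of white noise. This includes ideal band-limited noise, whose past determines its future. Finally, we give a smooth planar problem and a sequence of noises for which the discounted and finite horizon criteria are robust while the ergodic criterion is not.
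\end{abstract}
\maketitle

\section{Introduction}
Optimal controls are computed from a model and then applied to a system that differs from it. Pradhan and Y\"uksel \cite{PY} proved for nondegenerate diffusions that the resulting loss vanishes as the coefficients of the model approach those of the system. Their conclusion is the same for the discounted, finite horizon, exit time and (under stability hypotheses) ergodic criteria. They close by asking what happens when the driving noise is not a Wiener process. This article studies that question for the ergodic criterion, which turns out to behave differently from the others.

The problem is as follows; precise definitions are in Section~\ref{S2}. A feedback $v$ has long-run average cost $\rho$ in the model $\dd X=b(X,U)\dd t+\dd W$. We replace $W$ by a process $S^n$ whose increments on every time window become Brownian in law as $n\to\infty$. Does the long-run average cost of $v$ tend to $\rho$? Over a finite horizon this follows from continuity of the solution map. Here time goes to infinity first. The state may then carry information about the future of the noise that cannot be seen in any window of the noise itself.

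Earlier work removes this difficulty by an assumption on the noise, the horizon or the dynamics. Blankenship and Papanicolaou \cite{BP}, Kushner and Runggaldier \cite{KR} and Kushner \cite{K} treat long-run behavior under wide-band noise using mixing-type conditions; see also \cite{LRT} for related diffusion approximations of control problems. Pradhan, Selk and Y\"uksel \cite{PSY} need no mixing. They use rough paths and Lipschitz policies, and their results are for the discounted and finite horizon criteria. Del Moral et al.\ \cite{DM} obtain Wong--Zakai bounds that are uniform in time under spectral conditions on the dynamics. To our knowledge, it has not been determined which closed loops have an ergodic cost that is continuous in the law of the noise.

We draw on the theory of stochastic flows. Flandoli, Gess and Scheutzow \cite{FGS} showed that a negative Lyapunov exponent leads to synchronization for drifts of the type considered here. A positive exponent makes the diagonal repelling for the two-point motion \cite{BS} and produces positive entropy \cite{LY}. Invariant measures that anticipate the noise are studied in \cite{Cr}. Our main step is to show that a positive exponent allows such anticipation to raise the average of \emph{every} bounded Lipschitz cost that has no period.

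\medskip
{\bf Contributions and main results.} Throughout, the noise is additive and the closed loop satisfies (A1)--(A2) below. Its top Lyapunov exponent under Brownian noise is denoted by $\lambda$.
\begin{itemize}
\item {\it For general noise:} The worst limiting ergodic cost equals the average cost of the worst initial state chosen in hindsight (Theorem~\ref{Tvar}). If $\lambda<0$, the cost always converges to $\rho$ (Theorem~\ref{Tneg}). If $\lambda>0$ and the cost has no period, convergence fails for some noises whose windows converge in total variation (Theorem~\ref{Tpos}). We do not decide the case $\lambda=0$.
\item {\it For stationary noise:} Under the additional condition (A3), this failure occurs for stationary ergodic noises, almost surely and from all initial states at once (Theorem~\ref{Tstat}).
\item {\it For Gaussian noise:} If the spectral densities are uniformly bounded and converge locally uniformly to the identity, the cost converges whatever the value of $\lambda$ (Theorem~\ref{Tgauss}). No mixing condition is imposed.
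\item {\it For controls with memory:} With full actuation and enough control authority, a control with memory nearly attains $\rho$ under every near-Brownian sequence (Theorem~\ref{Tmem}). This yields a problem within the class of \cite{PY} whose optimal ergodic feedback has a nonvanishing loss against the true optimum (Theorem~\ref{Tex}).
\end{itemize}

Section~\ref{S2} sets up the problem. Section~\ref{S3} analyzes the ergodic cost for each sign of $\lambda$. Stationary noise, Gaussian noise and controls with memory are treated in Sections~\ref{S4}, \ref{S5} and \ref{S6}. Section~\ref{S7} returns to the examples.

\section{Description of the problem}\label{S2}
Let $\U$ be a compact metric space. Let $b:\R^d\times\U\to\R^d$ be continuous, and Lipschitz in $x$ uniformly in the action. Let $c:\R^d\times\U\to\R$ be bounded and continuous. A \emph{noise} is a c\`adl\`ag $\R^d$-valued process $S$ with $S_0=0$. The state solves, path by path,
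\begin{equation}\label{sys}
X_t=x+\int_0^t b(X_u,U_u)\,\dd u+S_t .
\end{equation}
An admissible control $U$ is a progressively measurable $\U$-valued functional of the noise path. In the nominal model $S=W$ is a standard Wiener process, whose law is denoted by $\cW$.

Fix a stationary Markov control $v:\R^d\to\U$, optimal or not. Put $\beta(x)=b(x,v(x))$ and $c_v(x)=c(x,v(x))$. We assume the following.
\begin{itemize}
\item[(A1)] \emph{Smoothness and stability:} $\beta$ is $C^2$ with bounded first and second derivatives, and for some $\gamma,R>0$,
\[
w\cdot D\beta(x)w\le-\gamma|w|^2\qquad\text{for all }|x|\ge R,\ w\in\R^d .
\]
\item[(A2)] \emph{Running cost:} $c_v$ is bounded and Lipschitz.
\end{itemize}
No contraction is assumed inside the ball of radius $R$. We say that $c_v$ \emph{has no period} if $c_v(\cdot+w)\equiv c_v$ implies $w=0$. This holds, for instance, if $c_v$ is nonconstant and has a limit at infinity, or if it has a nonempty bounded sublevel set.

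\subsection{Cost criterion}
The ergodic cost under the noise $S$ and its optimal value are
\[
\cE_x^S(U)=\limsup_{T\to\infty}\frac1T\,\E\int_0^Tc(X_t,U_t)\,\dd t,\qquad \cE_x^{S*}=\inf_U\cE^S_x(U).
\]
For a noise path $s$, let $\phi_t(z)=\phi_t(z;s)$ solve $\xi_t=z+\int_0^t\beta(\xi_u)\dd u+s_t$. Its Jacobian $J_t(z)=D\phi_t(z)$ satisfies $\dot J_t=D\beta(\phi_t(z))J_t$. The nominal closed loop has generator $\cL=\frac12\Delta+\beta\cdot\nabla$, semigroup $P_t$, positive transition densities and a unique invariant probability $\mu$. Its ergodic cost and \emph{top Lyapunov exponent} are
\[
\rho=\int c_v\,\dd\mu,\qquad \lambda=\lim_{t\to\infty}\frac1t\int\E\log\|J_t(z)\|\,\mu(\dd z).
\]
By the subadditive ergodic theorem, $t^{-1}\log\|J_t\|\to\lambda$ almost surely under $\mu\otimes\cW$.

\subsection{Approximating noise processes}
A sequence of noises $(S^n)$ is \emph{near-Brownian} if
\begin{itemize}
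\item[(N1)] $S^n_{t_n+\cdot}-S^n_{t_n}$ converges in law to $W$ in the Skorokhod space, for every sequence $t_n\ge0$;
\item[(N2)] $\sup_{n,t}\E\sup_{0\le u\le1}|S^n_{t+u}-S^n_t|<\infty$.
\end{itemize}
It is \emph{strongly near-Brownian} if, in addition, for each $\ell>0$ the law of $(S^n_{t+u}-S^n_t)_{0\le u\le\ell}$ converges to Wiener measure in total variation, uniformly in $t\ge0$.

\subsection{Continuity and robustness problems}
We consider two questions for a near-Brownian sequence.
\begin{itemize}
\item {\bf Continuity:} Does $\cE^{S^n}_x(v)\to\rho$?
\item {\bf Robustness:} If $v$ is optimal for the nominal model, does $\cE^{S^n}_x(v)-\cE^{S^n*}_x\to0$?
\end{itemize}
Our positive results concern continuity. They do not exclude that a control which forecasts the noise does better than $v$. Our negative results concern both questions.

\begin{example}\label{Ex}
(i) Let $d=1$ and let $\beta$ be any drift satisfying (A1), possibly with many wells.

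(ii) Let $\dot S^n$ be white noise passed through the ideal low-pass filter with band $[-n,n]$. Its paths are analytic, so its past determines its future.

(iii) Let $d=2$, let $\U$ be a disc, and let $b(x,u)=b_0(x)+u$ and $c(x,u)=c_0(x)+\frac12|u|^2$, where $b_0$ is smooth and equals $-x$ outside a compact set.
\end{example}

\subsection*{Notation and basic estimates}
$\cB_r$ is the closed ball of radius $r$ about $0$. The constant $C$ may change from line to line. Set $L=\sup\|D\beta\|$ and $R_0=2R(L+\gamma)/\gamma$.

By Gronwall's inequality, the singular values of $J_t$ lie in $[e^{-Lt},e^{Lt}]$, and $\|D^2\phi_t\|$ is bounded by a constant independent of $z$ and of the path. Also, $\phi_t(z;s)$ is Lipschitz in $s$ for the supremum norm on $[0,t]$, uniformly in $z$.

A segment meets $\cB_R$ in length at most $2R$. Hence the distance $r_t$ between two solutions driven by the same path satisfies $\dot r_t\le-\gamma(r_t-R_0)$, and
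\begin{equation}\label{dist}
|\phi_t(z)-\phi_t(z')|\le R_0+e^{-\gamma t}(|z-z'|-R_0)^+ .
\end{equation}
Compare $X$ with the solution restarted from $0$ at time $t$. For $u\le1$ this gives
$|X_{t+u}|\le e^{-\gamma u}|X_t|+C(1+\sup_{u'\le1}|S_{t+u'}-S_t|)$.
Thus under (N2) the closed-loop states $X^n$ satisfy
\begin{equation}\label{mom}
\sup_{n,t}\ \E\sup_{0\le u\le 1}|X^n_{t+u}|<\infty .
\end{equation}

We use the following result of Eberle \cite{Eb}. If $\beta$ is Lipschitz and $(z-z')\cdot(\beta(z)-\beta(z'))\le-\frac\gamma2|z-z'|^2$ for large $|z-z'|$, as is the case here, then for some $C,\kappa>0$,
\begin{equation}\label{eb}
\Lip(P_tF)\le Ce^{-\kappa t}\Lip(F)\qquad\text{for all Lipschitz }F.
\end{equation}
In particular $|P_tc_v(z)-\rho|\le C\min\{1,(1+|z|)e^{-\kappa t}\}$. So $\psi=\int_0^\infty(P_tc_v-\rho)\dd t$ is well defined. It is $C^2$ by elliptic regularity, and
\begin{equation}\label{poi}
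\cL\psi=\rho-c_v,\qquad\|\nabla\psi\|_\infty<\infty,\qquad|\psi(z)|\le C\log(2+|z|).
\end{equation}

Finally, every continuous curve $\xi$ is a closed-loop trajectory for the path
\begin{equation}\label{steer}
s_t=\xi_t-\xi_0-\int_0^t\beta(\xi_u)\,\dd u .
\end{equation}
Given $r\ge R_0$, a \emph{detour} to $z_0$ is a curve that goes linearly from $0$ to a point of norm $R+r$ in unit time, rests there for a time $u$, and goes linearly to $z_0$ in unit time. By \eqref{dist}, solutions starting in $\cB_r$ stay within $r$ of this curve. During the rest they therefore lie in a ball on which $\beta$ is contracting. The resulting map sends $0$ to $z_0$ and has Lipschitz constant at most $e^{2L-\gamma u}$ on $\cB_r$.

\section{Analysis of ergodic cost}\label{S3}
Define
\[
a_T(r)=\frac1T\,\E\max_{z\in\cB_r}\int_0^Tc_v(\phi_t(z;W))\,\dd t,\qquad\rho^+=\sup_{r>0}\limsup_{T\to\infty}a_T(r).
\]
Here the noise is exactly Brownian, but the initial state is chosen after the noise has been seen.

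\begin{theorem}\label{Tvar}
Suppose (A1)--(A2) hold and fix $x$. Every near-Brownian sequence satisfies
$\limsup_n\cE_x^{S^n}(v)\le\rho^+$. Conversely, for each $\rho'<\rho^+$ there is a strongly near-Brownian sequence of continuous noises with $\cE_x^{S^n}(v)\ge\rho'$ for all $n$.
\end{theorem}

\begin{proof}
Fix $T$ and $r$. The functional $\Psi(s)=\max_{z\in\cB_r}\int_0^Tc_v(\phi_t(z;s))\dd t$ is bounded and continuous for the supremum norm. By (N1), $\E\Psi(S^n_{kT+\cdot}-S^n_{kT})\to Ta_T(r)$ uniformly in $k$. On the event $\{|X^n_{kT}|\le r\}$, this functional bounds the cost incurred on $[kT,(k+1)T]$. By \eqref{mom} we obtain $\limsup_n\cE^{S^n}_x(v)\le a_T(r)+C/r$. Let $T\to\infty$ and then $r\to\infty$.

For the converse, choose $r$ with $\limsup_Ta_T(r)>\rho'$. Let $z(s)\in\cB_r$ be a measurable maximizer in $\Psi(s)$. Take independent Wiener processes $W,W^0,W^1,\dots$ and an independent $\tau$ uniform on $[0,T+1]$. Put $t_k=\tau+k(T+1)$. Define a continuous curve $X^*$ by
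\[
X^*_t=\phi_t(x;W)\quad(t\le\tau),\qquad X^*_{t_k+1+t}=\phi_t(z(W^k);W^k)\quad(0\le t\le T),
\]
with linear interpolation on each $[t_k,t_k+1]$. Define $S$ from $X^*$ by \eqref{steer}.

A window of length $\ell$ meets an interpolation interval with probability at most $(\ell+1)/(T+1)$. This event depends only on $\tau$, and on its complement the window is exactly Brownian. Conditionally on $\tau$, \eqref{dist} and the nominal case of \eqref{mom} bound $\E\sup_{[t,t+1]}|X^*|$ uniformly in $t$ and $T$. So these noises are strongly near-Brownian as $T\to\infty$. Finally,
\[
\cE^S_x(v)\ge\frac{Ta_T(r)-\|c_v\|_\infty}{T+1},
\]
and the right side exceeds $\rho'$ along a suitable sequence $T_n\to\infty$.
\end{proof}

\subsection{Analysis under a negative exponent}
\begin{theorem}\label{Tneg}
Suppose (A1)--(A2) hold and $\lambda<0$. Then $\rho^+=\rho$, and $\cE_x^{S^n}(v)\to\rho$ for every $x$ and every near-Brownian sequence.
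\end{theorem}

\begin{proof}
We first show that $\diam\phi_t(\cB_r;W)\to0$ almost surely. This is synchronization by noise \cite{FGS}. We include the argument because it is reused in Section~\ref{S4}.

Choose $T,\eta>0$ with $\int\E\log(\|J_T\|+\eta)\dd\mu<0$. Start the nominal process from $\mu$. Let $m_k$ be $\eta$ plus the norm of the Jacobian along it over $[(k-1)T,kT]$. By the ergodic theorem, $m_1\cdots m_k\to0$ almost surely. Let $M>0$ bound $\|D^2\phi_T\|$. A ball of radius $r'\le\eta/M$ about $X_{(k-1)T}$ is mapped into the ball of radius $m_kr'$ about $X_{kT}$. Hence the ball of radius $r_0$ about $X_0$ shrinks to a point whenever
\begin{equation}\label{local}
r_0\sup_{k\ge0}m_1\cdots m_k\le\eta/M .
\end{equation}
It follows that some deterministic open ball shrinks to a point with positive probability.

A long detour maps $\cB_r$ into this ball, and so do all nearby noise paths. Since $\cW$ has full support, $q(r):=\Pp(\diam\phi_t(\cB_r)\to0)$ is positive for every $r$. By recurrence and \eqref{dist}, almost surely $\phi_k(\cB_r)\subset\cB_{R_0+2}$ for infinitely many integers $k$. At these times the conditional probability of shrinking to a point is at least $q(R_0+2)$. L\'evy's zero--one law gives $q(r)=1$.

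By (A2), $a_T(r)-T^{-1}\E\int_0^Tc_v(\phi_t(0))\dd t\to0$, so $\rho^+=\rho$. The same holds for $-c_v$. Applying Theorem~\ref{Tvar} to $c_v$ and to $-c_v$ completes the proof.
\end{proof}

\subsection{Analysis under a positive exponent}
Write two solutions driven by the same noise as $X_t$ and $X'_t=X_t+r_te_t$, with $|e_t|=1$. Put
\[
A(x,r,e)=\int_0^1D\beta(x+ure)\,\dd u,\qquad q(x,r,e)=e\cdot A(x,r,e)e .
\]
Under Brownian noise, $\Xi_t=(X_t,r_t,e_t)$ solves
\begin{equation}\label{two}
\dd X=\beta(X)\dd t+\dd W,\qquad\dot r=qr,\qquad\dot e=Ae-qe .
\end{equation}
With $R_1=\max\{R_0,2\}$, these equations define a Feller process on $\R^d\times[0,R_1]\times\mathbb S^{d-1}$. On the invariant set $\{r=0\}$ we have $e_t=J_te_0/|J_te_0|$ and $\log|J_te_0|=\int_0^tq(\Xi_u)\dd u$.

The next lemma uses the nonrandom subspaces of Furstenberg and Kifer \cite{FK}. Under (A1), no irreducibility hypothesis is needed.

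\begin{lemma}\label{Lproj}
Suppose (A1) holds and $\lambda>0$. Then $\int q\,\dd\nu>0$ for every invariant probability $\nu$ of \eqref{two} carried by $\{r=0\}$.
\end{lemma}

\begin{proof}
Suppose not. By ergodic decomposition, some ergodic $\nu$ has $\int q\,\dd\nu\le0$. By the ergodic theorem, the subspace
\[
\cN(x)=\Big\{w:\ \limsup_{t\to\infty}t^{-1}\log|J_t(x)w|\le0\ \text{ a.s.}\Big\}
\]
is nonzero for some $x$.

If $w\in\cN(x)$, the Markov property gives $J_t(x)w\in\cN(\phi_t(x))$ almost surely. Now $|J_t(x)w-w|\le(e^{Lt}-1)|w|$, and $\phi_t(x)$ has a positive density. So the distance from $w$ to $\cN(y)$ is at most $(e^{Lt}-1)|w|$ for almost every $y$. Letting $t\downarrow0$ along a sequence, we find that $w$ belongs to the subspace
\[
\cN=\{w:\ w\in\cN(y)\text{ for a.e. }y\}.
\]
Thus $\cN\ne\{0\}$, and $\cN(x)\subset\cN$ for all $x$, with equality for almost all $x$. For such $x$ we have $J_t(x)\cN\subset\cN$. Differentiating at $t=0$ and using continuity, $D\beta(x)\cN\subset\cN$ for every $x$.

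Let $\Pi$ be the orthogonal projection onto $\cN^\perp$. Then $\Pi\beta$ is constant along $\cN$, so $\Pi D\beta(x)=\Pi D\beta(x+w)$ for $w\in\cN$. Choosing $w$ with $|x+w|\ge R$ gives $u\cdot D\beta(x)u\le-\gamma|u|^2$ for all $u\in\cN^\perp$ and \emph{all} $x$. Hence $\|\Pi J_t\|\le1$.

Let $J^\cN_{s,t}$ be the restriction to $\cN$ of the Jacobian over $[s,t]$. Variation of constants gives
\[
\|J_t\|\le1+\|J^\cN_{0,t}\|+L\int_0^t\|J^\cN_{s,t}\|\,\dd s .
\]
Under $\mu\otimes\cW$, the top exponent of $J^\cN$ is at most $0$. Given $\eps>0$, choose $T$ with $\E\log\|J^\cN_{0,T}\|\le\eps T$. Submultiplicativity and the ergodic theorem for $\log\|J^\cN_{kT,(k+1)T}\|$ give $\sup_{s\le t}\log\|J^\cN_{s,t}\|\le\eps t+o(t)$. Therefore $\lambda\le0$, a contradiction.
\end{proof}

To bias the cost, we give the noise a drift that depends on a hidden initial state and has conditional mean zero given the past of the noise. The noise alone is then still Brownian. This device comes from models of insider trading \cite{Ky,FWY}. The gain in cost equals twice the information revealed about the initial state, by the identity of \cite{Du}. We show that when $\lambda>0$ this information must grow linearly in time.

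\begin{theorem}\label{Tpos}
Suppose (A1)--(A2) hold, $\lambda>0$, and $c_v$ has no period. Then
\begin{equation}\label{gain}
\liminf_{T\to\infty}a_T(1)>\rho .
\end{equation}
Consequently there is $\delta>0$ such that, for each $x$, some strongly near-Brownian sequence satisfies $\cE_x^{S^n}(v)\ge\rho+\delta$ for all $n$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{gain} and Theorem~\ref{Tvar}. Let $S$ be the coordinate process under $\cW$, and let $\pi$ be the uniform law on $\cB_1$. Put $g_t(z)=\nabla\psi(\phi_t(z))$ and $G=\|\nabla\psi\|_\infty$.

\emph{Step 1: a change of measure that leaves the noise Brownian.}
For a bounded progressive process $m$, set $\theta_t(z)=g_t(z)-m_t$ and
\[
\Lambda_t(z)=\exp\Big(\int_0^t\theta_u(z)\cdot\dd S_u-\frac12\int_0^t|\theta_u(z)|^2\dd u\Big).
\]
We choose $m$ so that
\begin{equation}\label{fix}
m_t=\frac{\int g_t\Lambda_t\,\dd\pi}{\int\Lambda_t\,\dd\pi}.
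\end{equation}
Up to a factor independent of $z$, $\Lambda_t(z)$ depends on $m$ only through $\exp\int_0^tg_u(z)\cdot m_u\dd u$. Along a segment from $m$ to $m'$, the derivative of the right side of \eqref{fix} is therefore a covariance, bounded by $G^2\int_0^t|m_u-m'_u|\dd u$. Picard iteration gives a progressive solution with $|m|\le G$.

By \eqref{fix}, $\int\theta_t\Lambda_t\dd\pi=0$. The stochastic Fubini theorem then gives $\int\Lambda_t\dd\pi=1$. Hence
\[
Q_T=\Lambda_T(z)\,\pi(\dd z)\,\cW(\dd S)
\]
is a probability whose second marginal is $\cW$. Put $X_t=\phi_t(z)$ and $I_T=\E_{Q_T}\int_0^T|\theta_t|^2\dd t$. By Girsanov's theorem, $S-\int\theta\,\dd t$ is a Wiener process under $Q_T$ conditionally on $z$. In particular $\E_{Q_T}\log\Lambda_T=I_T/2$.

Equation \eqref{fix} also gives $\E_{Q_T}[\theta_t\cdot m_t]=0$. So It\^o's formula and \eqref{poi} yield
\[
\E_{Q_T}\int_0^T(c_v(X_t)-\rho)\dd t=\E_{Q_T}[\psi(X_0)-\psi(X_T)]+\E_{Q_T}\int_0^Tg_t\cdot\theta_t\,\dd t\ \ge\ I_T-C .
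\]
The boundary term is bounded because $|X_T|\le|\phi_T(0)|+R_1$ and $S$ has law $\cW$. Since $S$ has law $\cW$, the left side is also at most $T(a_T(1)-\rho)$. It therefore suffices to prove that $\liminf I_T/T>0$. Suppose instead that $I_T/T\to0$ along a sequence $T\to\infty$.

\emph{Step 2: two conditionally independent copies.}
Let $\bar P=\pi\otimes\pi\otimes\cW$ and $\bar Q_T=\Lambda_T(z)\Lambda_T(z')\bar P$. Under $\bar Q_T$, both $(z,S)$ and $(z',S)$ have law $Q_T$. So the relative entropy of $\bar Q_T$ with respect to $\bar P$ is $I_T$, and the entropy inequality reads
\begin{equation}\label{ent}
\E_{\bar Q_T}Y\le I_T+\log\E_{\bar P}\,e^Y .
\end{equation}
Form $\Xi_t$ from $\phi_t(z)$ and $\phi_t(z')$. Let $\nu_T$ be the average over $t\in[0,T]$ of its law under $\bar Q_T$. These measures are tight, by the bound on $|X_t|$ in Step 1. Let $\nu$ be a limit point along our sequence.

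We claim that $\nu$ is invariant for the semigroup $\bar P_u$ of \eqref{two}. Take a bounded continuous $F$, $u>0$ and $t\in[0,u)$, and put
\[
Y_t=\sum_{k\ge0:\ t+(k+1)u\le T}\big[F(\Xi_{t+(k+1)u})-\bar P_uF(\Xi_{t+ku})\big].
\]
Under $\bar P$ this is a sum of bounded martingale differences, so $\log\E_{\bar P}e^{\pm\alpha Y_t}\le C\alpha^2T$. By \eqref{ent}, $|\E_{\bar Q_T}Y_t|\le I_T/\alpha+C\alpha T$ for all $\alpha>0$. Integrate over $t\in[0,u)$, divide by $T$, and let $T\to\infty$ and then $\alpha\to0$. This gives $\nu(F)=\nu(\bar P_uF)$.

We record two further properties of $\nu$. First, $|z-z'|^{-1/2}$ is $\bar P$-integrable, so \eqref{ent} gives $\E_{\bar Q_T}\log(1/r_0)\le2I_T+C$. Since $\int_0^Tq(\Xi_t)\dd t=\log(r_T/r_0)$ and $r_T\le R_1$, we get
\begin{equation}\label{qneg}
\int q\,\dd\nu\le0 .
\end{equation}
Second, $g_t(z)-g_t(z')=\theta_t(z)-\theta_t(z')$, so $\E_{\bar Q_T}\int_0^T|g_t(z)-g_t(z')|^2\dd t\le4I_T$. Thus
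\begin{equation}\label{geq}
\nabla\psi(x+re)=\nabla\psi(x)\qquad\text{for all }(x,r,e)\in\operatorname{supp}\nu .
\end{equation}

\emph{Step 3: $\nu$ is carried by $\{r=0\}$.}
The support of an invariant probability of a Feller process is a closed invariant set. In a short time $u$, the component $X$ reaches any open set with positive probability, while $(r,e)$ moves by $O(u)$. So if $(x,r,e)$ is in the support, then so is $(y,r,e)$ for every $y\in\R^d$.

By \eqref{geq}, $\psi(\cdot+re)-\psi$ is then constant. The constant is zero, because $\psi$ grows sublinearly. Therefore $\psi(X'_u)=\psi(X_u)$ for the process started at any point of the support. By It\^o's formula and \eqref{poi},
\[
\E\int_0^u\big(c_v(X'_t)-c_v(X_t)\big)\dd t=0 .
\]
Dividing by $u$ and letting $u\downarrow0$ gives $c_v(y+re)=c_v(y)$ for all $y$. As $c_v$ has no period, $r=0$. Now \eqref{qneg} contradicts Lemma~\ref{Lproj}.
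\end{proof}

\begin{remark}
If $\dd S=\dd W+\theta_t\dd t$ with $\theta$ bounded and nonanticipative, then \eqref{poi} gives $|\cE^S_x(v)-\rho|\le\|\nabla\psi\|_\infty\sup|\theta|$ for any $\lambda$. This agrees with the robustness under It\^o-type perturbations found in \cite[Example~2.1(i)]{PY}. In Theorem~\ref{Tpos}, the rare non-Brownian pieces of the noise depend on the Brownian pieces that follow them.
\end{remark}

\section{Stationary noise}\label{S4}
The noises of Theorem~\ref{Tpos} are tuned to one trajectory. Since $\lambda>0$, one might expect any change of the initial state to destroy the effect. We now show that this need not happen, under the following condition.
\begin{itemize}
\item[(A3)] \emph{Rotations are reachable:} There is $\ell_0$ such that every element of $SO(d)$ is a limit of positive multiples of products
\[
e^{t_jD\beta(y_j)}\cdots e^{t_1D\beta(y_1)},\qquad t_i\ge0,\quad\textstyle\sum_it_i\le\ell_0,\quad|y_i|\le\ell_0 .
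\]
\end{itemize}

\begin{remark}\label{Rgen}
Let $\beta(x)=-\gamma x+\beta_1(x)$ with $\beta_1$ compactly supported. Then (A3) holds whenever $I$ and the matrices $D\beta_1(y)$ span $\R^{d\times d}$. Indeed, $\int D\beta_1\,\dd y=0$, so a linear functional that is nonnegative on all $D\beta_1(y)$ vanishes on them. Their convex hull is therefore a neighborhood of $0$ in their span. So for each small skew matrix $\Omega$, some $\Omega+aI$ is a convex combination of matrices $D\beta(y)$, with $y$ in a fixed ball. Every rotation is $e^{t\Omega}$ for such an $\Omega$ and a bounded $t$, and the Lie--Trotter formula gives (A3).
\end{remark}

The proof below uses rare rotations to exchange expanding and contracting directions. This idea is due to Ma\~n\'e and Bochi \cite{Bo}.

\begin{theorem}\label{Tstat}
Suppose (A1)--(A3) hold, $\lambda>0$, and $c_v$ has no period. There are $\delta>0$ and a strongly near-Brownian sequence of continuous noises with stationary ergodic increments such that, for each $n$, almost surely,
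\[
\lim_{T\to\infty}\frac1T\int_0^Tc_v(\phi_t(x;S^n))\,\dd t=\rho_n\qquad\text{for all }x\in\R^d,
\]
where $\rho_n\ge\rho+\delta$ is a constant.
\end{theorem}

\begin{proof}
We use \cite[Theorem~3.1.2]{BKRS}: since $\beta\in L^2(\mu)$, the measure $\mu$ has a weakly differentiable density $\varrho$, and $\nabla\log\varrho$ is the orthogonal projection of $2\beta$ onto the closure of the gradients of test functions in $L^2(\mu)$. Integration by parts gives
\begin{equation}\label{vol}
\lambda_\Sigma:=\int\operatorname{div}\beta\,\dd\mu=-\frac12\int|\nabla\log\varrho|^2\dd\mu<0 .
\end{equation}
Fix $p\in(0,1)$ so small that $\kappa_1:=-(1-p)\lambda_\Sigma/d-pL>0$. By \eqref{gain}, there is $\delta_0>0$ with $a_T(1)\ge\rho+\delta_0$ for all large $T$. For each large $T$ we construct a curve $X^*$ and define the noise by \eqref{steer}.

\emph{Step 1: one loop.}
Take a Wiener path $W$ on $[0,T]$. With probability $p$, let $z\in\cB_1$ be a measurable maximizer in the definition of $a_T(1)$. Otherwise draw $z$ from $\mu$ independently of $W$. The choice between these cases is independent of $W$. With $J=J_T(z)$, we have
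\begin{equation}\label{loop}
\E\int_0^T(c_v(\phi_t(z))-\rho)\dd t\ge p\delta_0T,\qquad\E\log\det J\le-d\kappa_1T .
\end{equation}
Write $J=O_1\Sigma O_2$ with $O_1,O_2\in SO(d)$, where the diagonal matrix $\Sigma$ lists the singular values in uniformly random order. Then $\E\log\Sigma_{ii}\le-\kappa_1T$ for \emph{every} $i$.

A \emph{loop} goes from $0$ to $z$, follows $\phi_t(z;W)$ for time $T$, and returns to $0$. Each of the two connecting pieces rests at points $y_i$ for times $t_i$ as in (A3), and makes its moves linearly in a very short total time. It lasts at most $\ell_0+1$. Since $\|D\beta\|\le L$, its Jacobian is as close as we wish to the product in (A3), uniformly in its endpoints.

We choose these two Jacobians close to positive multiples of $O_2^{-1}$ and $O_1^{-1}$, respectively. A finite net in $SO(d)$ makes the choice measurable. The flow map $F$ of the loop then satisfies
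\[
F(0)=0,\qquad DF(0)=a(\Sigma+\Theta),\qquad0<a\le C_0,\quad\|\Theta\|\le\eps .
\]
Here $\eps>0$ is at our disposal, and $C_0$ depends only on $L$ and $\ell_0$.

\emph{Step 2: local attraction.}
Take $T$ with $\kappa_1T>\log C_0$. For independent loops, the law of large numbers for the diagonal entries gives
\[
\lim_{N\to\infty}N^{-1}\E\log\|\Sigma_N\cdots\Sigma_1\|\le-\kappa_1T .
\]
Choose $N$ large and then $\eps$ small. The entries of each $\Sigma_k$ lie in $[e^{-LT},e^{LT}]$, so the map $\bar F$ of $N$ consecutive independent loops satisfies $\E\log\|D\bar F(0)\|<0$. Its second derivative has a deterministic bound.

The argument leading to \eqref{local} now gives $r_0\in(0,1)$ such that, with probability at least $1/2$, independent copies of $\bar F$ shrink $\cB_{r_0}$ to $0$, with all successive images inside $\cB_1$. That argument only tracks radii. It remains valid if we insert between the copies maps that fix $0$ and are $1$-Lipschitz on $\cB_1$.

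\emph{Step 3: global attraction.}
Fix a detour from $0$ to $0$ that maps $\cB_{R_0+1}$ into $\cB_{r_0}$ and is $1$-Lipschitz there. Let $\ell_1\geq2$ be its duration and put $p'=1/\ell_1$. A \emph{cycle} is this detour with probability $p'$, and a group of $N$ loops otherwise. Its duration $H$ satisfies
\[
\E H\le(1-p')N(T+2\ell_0+2)+1\le(1-p')N(T+2\ell_0+4).
\]
Concatenate independent cycles and let $X^*$ be the stationary version. Thus the expectation of a functional $Y$ of $X^*$ is
\begin{equation}\label{palm}
\frac1{\E H}\,\E\int_0^HY(\text{the concatenation shifted by }t)\,\dd t .
\end{equation}
The process $X^*$ is ergodic, being a factor of a suspension over an i.i.d.\ sequence. So the noise has stationary ergodic increments.

By \eqref{dist}, the image of any ball lies in $\cB_{R_0+1}$ at the end of every sufficiently late cycle. At each such time, the conditional probability that it shrinks onto $X^*$ is at least $p'/2$. By L\'evy's zero--one law, almost surely $|\phi_t(x;S)-X^*_t|\to0$ for all $x$. All time averages therefore equal that of $X^*$. By \eqref{loop} and \eqref{palm}, this is at least $\rho+p\delta_0/2$ for large $T$.

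\emph{Step 4: the windows.}
By \eqref{palm}, the law of a noise window of length $\ell<T$ dominates $(T-\ell)/(T+2\ell_0+4)$ times Wiener measure. This gives convergence in total variation as $T\to\infty$.

For (N2), cut the Brownian pieces and the detours into intervals of length at most one. On each of these intervals, and on each connecting piece, $\E\sup|X^*|$ is bounded independently of $T$, by \eqref{dist} and \eqref{mom}. The mean number of pieces per unit time is also bounded. So \eqref{palm} bounds $\E\sup_{[0,1]}|X^*|$ uniformly in $T$, and (N2) follows from \eqref{steer}.
\end{proof}

\section{Gaussian wide-band noise}\label{S5}
Let $S^n$ be centered Gaussian processes with stationary increments and matrix spectral densities $f_n$, normalized by
\[
\E\Big(\int u\cdot\dd S^n\Big)^2=\frac1{2\pi}\int\hat u(\omega)^*f_n(\omega)\hat u(\omega)\,\dd\omega .
\]
We assume the following.
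\begin{itemize}
\item[(G)] $\sup_n\|f_n\|_\infty<\infty$, and $f_n\to I$ uniformly on compact sets.
\end{itemize}
Then $\E|S^n_t-S^n_s|^2\le C|t-s|$. By Kolmogorov's criterion, the $S^n$ have continuous versions, and these form a near-Brownian sequence.

Their future may be determined by their past, so we cannot proceed by conditioning on the past. Instead we rewrite the state as the output of a causal system, and compute the entropy of its input by a change of variables.

\begin{theorem}\label{Tgauss}
Suppose (A1), (A2) and (G) hold. Then $\cE^{S^n}_x(v)\to\rho$ for every $x$, whatever the value of $\lambda$.
\end{theorem}

\begin{proof}
Fix $h\in(0,1)$ with $hLe^{hL}\le1/4$. Constants $C_h$ may depend on $h$, but not on $n$ or on the number of steps $N$. Dropping the index $n$, put for $0\le k<N$
\[
x_k=X_{kh},\qquad y_k=\frac{S_{(k+1)h}-S_{kh}}{\sqrt h},\qquad B_k(t)=S_{kh+t}-S_{kh}-\frac t{\sqrt h}\,y_k\quad(0\le t\le h).
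\]
We measure $B_k$ in the norm of $L^2[0,h]$, and finite sequences in the corresponding Hilbert norm.

\emph{Step 1: covariances.}
A linear functional of $(y,B)$ of norm one has the form $\int u\cdot\dd S$. Here $u$ is $H^1$ on each cell $(kh,(k+1)h)$, and the squares of these $H^1$ norms sum to at most $C_h$. It follows that $\|u(\cdot+t)-u\|_2^2\le C_h|t|$, and hence $\int_{|\omega|>\Omega}|\hat u|^2\le C_h/\Omega$.

By (G), the covariance operator of $(y,B)$ is therefore within $\eps=\eps_n(h)$ of the Brownian one in operator norm, uniformly in $N$, and $\eps_n(h)\to0$. For Brownian motion, $y$ is standard normal and independent of $B$. For large $n$, Gaussian regression gives
\[
\|\operatorname{Cov}(y)-I\|\le\eps,\qquad B=Ky+Z,\qquad\|K\|\le2\eps,
\]
with $Z$ independent of $y$. Also $\E\|Z_k\|^2\le\E\|B_k\|^2\le Ch^2$.

\emph{Step 2: a causal representation.}
We have $x_{k+1}=x_k+\sqrt h\,F(x_k,y_k,B_k)$, where
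\[
F(z,\eta,\zeta)=\eta+\frac1{\sqrt h}\int_0^h\beta(\xi_t)\dd t,\qquad\xi_t=z+\int_0^t\beta(\xi_u)\dd u+\frac{t\eta}{\sqrt h}+\zeta(t).
\]
By Gronwall's inequality and (A1),
\begin{equation}\label{Fb}
\|\partial_\eta F-I\|\le\tfrac14,\qquad|F(z,\eta,\zeta)-F(z,\eta,\zeta')|\le C\|\zeta-\zeta'\|,
\end{equation}
and $\partial_\eta F$ is $C_h$-Lipschitz in $(\eta,\zeta)$. So there is a unique $\tilde y_k$ with $F(x_k,\tilde y_k,Z_k)=F(x_k,y_k,B_k)$, and $|\tilde y-y|\le C\eps|y|$. Then
\begin{equation}\label{causal}
x_{k+1}=x_k+\sqrt h\,F(x_k,\tilde y_k,Z_k).
\end{equation}
In particular, $x_k$ is a function of $(Z,\tilde y_0,\dots,\tilde y_{k-1})$.

\emph{Step 3: the Jacobian.}
Fix $Z$ and write $\mathbf x=(x_1,\dots,x_N)$. By \eqref{causal}, $\tilde y\mapsto\mathbf x$ is a triangular diffeomorphism with determinant
\[
h^{dN/2}\prod_k\det\partial_\eta F(x_k,\tilde y_k,Z_k).
\]
To study $y\mapsto\mathbf x$, freeze $\mathbf x$ and set $\Phi_{\mathbf x}(y)=\big(F(x_k,y_k,(Ky)_k+Z_k)\big)_k$. In operator norm, $D\Phi_{\mathbf x}$ is within $C\eps$ of the block diagonal matrix with blocks $\partial_\eta F(x_k,y_k,B_k)$. For large $n$ it is thus within $1/2$ of the identity, and $\Phi_{\mathbf x}$ is injective. The equations
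\[
x_{k+1}-x_k=\sqrt h\,\Phi_{\mathbf x}(y)_k,\qquad0\le k<N,
\]
then show that $y\mapsto\mathbf x$ is injective. When they are differentiated, the matrix multiplying $\dd\mathbf x$ is triangular with unit diagonal. So $y\mapsto\mathbf x$ has determinant $h^{dN/2}\det D\Phi_{\mathbf x}(y)$. Sensitivity to initial conditions does not enter this determinant.

On matrices within $1/2$ of the identity, $\log\det$ is $2$-Lipschitz for the trace norm. Consequently $y\mapsto\tilde y$ is an injective $C^1$ map with
\[
\Big|\log\det\frac{\partial\tilde y}{\partial y}\Big|\le C\eps N+C_h\sum_k\big(|\tilde y_k-y_k|+\|(Ky)_k\|\big)\le C_h\eps\big(N+\sqrt N|y|\big).
\]
The differential entropy of $\tilde y$ given $Z$ is therefore at least $\frac{dN}2\log(2\pi e)-C_h\eps N$. Moreover $\E|\tilde y|^2\le(1+C\eps)dN$. So the mean relative entropy of the law of $\tilde y$ given $Z$, with respect to the standard normal law, is at most $C_h\eps N$.

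By the chain rule and Pinsker's inequality, the law of $\tilde y_k$ given $(Z,\tilde y_0,\dots,\tilde y_{k-1})$ is within $C_h\sqrt\eps$ of the standard normal law in total variation, in expectation and on average over $k$.

\emph{Step 4: conclusion.}
Let $\varphi$ be bounded and Lipschitz, and let $\nu$ be the average of the laws of $x_0,\dots,x_{N-1}$. In $\E\varphi(x_{k+1})$, use \eqref{causal} and replace $\tilde y_k$ by an independent standard normal vector, by Step 3. Then replace $Z_k$ by an independent Brownian bridge, by \eqref{Fb}. The result is $\E P_h\varphi(x_k)$. Averaging over $k$ gives
\[
|\nu(P_h\varphi-\varphi)|\le Ch^{3/2}\Lip(\varphi)+\|\varphi\|_\infty\big(C_h\sqrt\eps+2/N\big).
\]
Take $\varphi=\sum_{j=0}^{M-1}P_{jh}c_v$. Then $P_h\varphi-\varphi=P_{Mh}c_v-c_v$, and $\Lip(\varphi)\le C/h$ by \eqref{eb}. By \eqref{mom}, we have $|\nu(P_{Mh}c_v)-\rho|\le Ce^{-\kappa Mh}$ and $\E|X_{kh+t}-x_k|\le C\sqrt h$ for $t\le h$. Letting $N\to\infty$,
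\[
|\cE^{S^n}_x(v)-\rho|\le C\sqrt h+Ce^{-\kappa Mh}+C_hM\sqrt{\eps_n(h)} .
\]
Let $n\to\infty$, then $M\to\infty$, and then $h\to0$.
\end{proof}

\section{Controls with memory}\label{S6}
In Theorems~\ref{Tpos} and \ref{Tstat} the state stores information about the future of the noise. A controller that can move the state in every direction can erase this information periodically.

\begin{theorem}\label{Tmem}
Let $\U\subset\R^d$ and $b(x,u)=b_0(x)+u$. Suppose $b_0$ satisfies (A1), with associated constants $\gamma',R_0'$, and $\U$ contains $\cB_{k_0}$, where $k_0=\gamma'R_0'+1$. Let $v$ satisfy (A1)--(A2). Then there are admissible controls $U^T$, $T>1$, not depending on the law of the noise, such that for every $x$ and every near-Brownian sequence,
\[
\limsup_{n\to\infty}|\cE^{S^n}_x(U^T)-\rho|\le C/\sqrt T,
\]
with $C$ independent of $T$. In particular $\limsup_n\cE_x^{S^n*}\le\rho$.
\end{theorem}

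\begin{proof}
The controller recovers $S$ from \eqref{sys}. On $[kT,kT+\sqrt T]$ it computes the solution of $\dd Y=b_0(Y)\dd t+\dd S$ with $Y_{kT}=0$. It applies $-k_0(X-Y)/|X-Y|$ until $X=Y$, and $0$ afterwards. On the rest of $[kT,(k+1)T]$ it applies $v(X)$.

Before the two paths meet, $r=|X-Y|$ satisfies $\dot r\le-\gamma'(r-R_0')-k_0\le-1$. They therefore meet in time unless $|X_{kT}|>\sqrt T$. The proof of \eqref{mom} applies to $b_0$ with any bounded additive control, so this exception has probability at most $C/\sqrt T$.

Otherwise, the cost on $[kT+\sqrt T,(k+1)T]$ is that of the closed loop started from $Y_{kT+\sqrt T}$. This is a bounded continuous functional of the noise increments on $[kT,(k+1)T]$ alone. By (N1), its expectation converges to the Brownian value uniformly in $k$. By \eqref{poi}, that value is $(T-\sqrt T)\rho+O(1)$. The first part of the period costs $O(\sqrt T)$. Dividing by $T$ proves the claim.
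\end{proof}

\section{Revisiting Example \ref{Ex}}\label{S7}
In (i) we have $\lambda=\lambda_\Sigma$, which is negative by \eqref{vol}. So Theorem~\ref{Tneg} applies to every scalar closed loop satisfying (A1)--(A2). In (ii) we have $f_n=\mathbf 1_{[-n,n]}I$, and Theorem~\ref{Tgauss} applies. Part (iii) separates the ergodic criterion from the others.

\begin{theorem}\label{Tex}
There are a problem as in Example~\ref{Ex}(iii), with $c_0$ smooth, bounded and nonnegative, and a strongly near-Brownian sequence with stationary ergodic increments, such that for every $x$:
\begin{itemize}
\item[(i)] the discounted and finite horizon costs converge to their nominal values uniformly over admissible controls, so nominal optimal controls for these criteria have vanishing loss;
\item[(ii)] the nominal optimal ergodic feedback $v^*$, which is smooth, satisfies
\[
\liminf_{n\to\infty}\big(\cE_x^{S^n}(v^*)-\cE_x^{S^n*}\big)>0 .
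\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a drift with $\lambda>0$.}
Let $k$ range over the four unit vectors with angles $0,\frac\pi4,\frac\pi2,\frac{3\pi}4$. Put $g(y)=\sum_kk^\perp\sin(k\cdot y)$ and $N_k=k^\perp k^{\mathsf T}$. Then
\[
\Delta g=-g,\qquad Dg=\sum_kN_k\cos(k\cdot y),\qquad N_k^2=0 .
\]
Let $\chi\in C_c^\infty(\R^2)$ equal $2$ on $\cB_2$, and set
\[
\beta(x)=-x+\chi(x)g(x/\eps).
\]
This drift satisfies (A1). The $N_k$ span the traceless matrices, so (A3) holds by Remark~\ref{Rgen}.

Start the nominal process from $\mu$, fix $w_0\ne0$, and for small $\eps$ put
\[
w_t=\big(I+2\eps\chi(X_t)Dg(X_t/\eps)\big)J_tw_0 .
\]
In It\^o's formula the terms of order $1/\eps$ cancel, because $\Delta g=-g$. What remains is
\[
\dd w=(-I+A+O(\eps))w\,\dd t+\sum_j(M_j+O(\eps))w\,\dd W^j,
\]
where $M_j=2\chi\,\partial_jDg$ and
\[
A=g\,\nabla\chi^{\mathsf T}+2\chi^2(Dg)^2+2\sum_j(\partial_j\chi-\chi x_j+\chi^2g_j)\,\partial_jDg .
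\]
Here $\chi$ is evaluated at $x=X_t$, and $g$ and its derivatives at $y=X_t/\eps$. With $e=w/|w|$, the drift of $\log|w|$ is
\[
-1+e\cdot Ae+\frac12\sum_j\big(|M_je|^2-2(e\cdot M_je)^2\big)+O(\eps).
\]

Apart from the error term, this is a trigonometric polynomial in $y$. Its oscillating terms have the form $a(x,e)\exp(\mathrm i\,m\cdot y)$, with $m\ne0$ and $a$ smooth and compactly supported in $x$. The It\^o coefficients of $e$ are bounded uniformly in $\eps$. So It\^o's formula for $\eps^2a(X,e)\exp(\mathrm i\,m\cdot X/\eps)$ shows that each such term has long-run mean $O(\eps)$. We may therefore average in $y$.

The average of $A$ is zero, since $N_k^2=0$ and $k\cdot k^\perp=0$. If $\alpha_k$ is the angle between $e$ and $k$, the average of the term involving the $M_j$ is
\[
\chi^2\sum_k\big(\cos^2\alpha_k-2\cos^2\alpha_k\sin^2\alpha_k\big)=\chi^2 .
\]
Hence $\lambda\ge-1+\int\chi^2\dd\mu-C\eps$. The identity $\int\cL|x|^2\dd\mu=0$ and the same averaging give $\int|x|^2\dd\mu=1+O(\eps)$. So $\mu(\cB_2)\ge\frac34-C\eps$, and $\lambda\ge2-C\eps$. Fix $\eps$ with $\lambda>0$.

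\emph{Step 2: the control problem.}
Take a nonzero $V\in C_c^\infty(\R^2)$ and set
\[
b_0=\beta+\nabla V,\qquad c_0=\rho-\cL V-\tfrac12|\nabla V|^2,
\]
with the constant $\rho$ so large that $c_0\ge0$. Let $\U$ be a disc about $0$ that contains the range of $\nabla V$ and is large enough for Theorem~\ref{Tmem}. Then
\[
\tfrac12\Delta V+(b_0+u)\cdot\nabla V+c(x,u)=\rho+\tfrac12|u+\nabla V|^2 .
\]
By It\^o's formula, the nominal optimal value is $\rho$, and $v^*=-\nabla V$ is the optimal stationary feedback, unique up to null sets. Its closed-loop drift is $\beta$, and $c_{v^*}=\rho-\cL V$.

The function $\cL V$ has compact support. It is not identically zero, since otherwise \eqref{eb} would force $V$ to be constant. So $c_{v^*}$ has no period. Take the noises of Theorem~\ref{Tstat}. Then $\cE_x^{S^n}(v^*)\ge\rho+\delta$, while $\limsup_n\cE_x^{S^n*}\le\rho$ by Theorem~\ref{Tmem}. This proves (ii).

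For (i), the cost of any admissible control up to time $\ell$ is a functional of the noise on $[0,\ell]$, bounded by $\ell\|c\|_\infty$. Its expectation converges uniformly in the control, by convergence in total variation. With discount rate $\alpha>0$, the cost after time $\ell$ is at most $\|c\|_\infty e^{-\alpha\ell}/\alpha$.
\end{proof}

\section{Conclusion}
For additive noise and smooth closed loops that contract outside a ball, we have shown that the sign of a nonzero top Lyapunov exponent decides whether ergodic costs are continuous along all near-Brownian approximations. An optimal feedback can have a positive exponent. It can then lose its long-run performance under noises that are harmless for the discounted and finite horizon criteria. Gaussian noises satisfying (G) never have this effect.

Three questions remain open. Theorem~\ref{Tvar} holds when $\lambda=0$, but we have not determined whether $\rho^+=\rho$ in that case. We do not know whether (A3) can be removed from Theorem~\ref{Tstat}. Finally, our arguments do not cover state-dependent diffusion matrices or discontinuous feedbacks, both of which are allowed in \cite{PY}.

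\end{document}
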